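# An Elementary Proof for the Dual Variant of Benson's Outer Approximation Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

For multiple objective linear programmes with a nonempty feasible set and objectives bounded from below, we give a short proof of the theorem of Ehrgott, Löhne and Shao that their dual variant of Benson's algorithm is finite and correct. The proof needs only Farkas' lemma and two textbook facts on scalar linear programmes. It uses neither geometric duality nor the facial structure of the outcome sets. Under the same assumptions, these tools also give the finiteness of the primal algorithm and the weight set decomposition.

**Keywords:** Multiobjective optimization, linear programming, outer approximation, Farkas' lemma, complementary slackness.

**MSC Classification:** 90C29, 90C05.

## 1 Introduction

A multiple objective linear programme usually has far fewer objectives than variables, which makes it attractive to work in outcome space. Benson (1998) does so by cutting down a polyhedron until it describes the outcomes exactly. Ehrgott *et al.* (2007) carry this idea over to the dual problem of Heyde and Löhne (2008).

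Their main result is their Theorem 5.6 together with the results (r1)–(r4) of their Algorithm 2. Suppose that the feasible set is nonempty and the objectives are bounded from below. Then the dual algorithm stops, and it delivers point and inequality representations of both extended outcome sets, the inequalities for the primal set being irredundant. The proof uses supporting hyperplanes, recession cones, the representation theorem for convex sets, a count of faces and the geometric duality theorem. The last of these is a dimension-reversing correspondence between faces of the two sets. It has since been reproved by Luc (2011) and Löhne (2014).

Several later treatments are more economical. Hamel *et al.* (2014) remove the line search from the algorithm and argue with weak and strong duality for the vector problem. Ciripoi *et al.* (2018, Theorem 15) sketch a short proof for a variant without line search, whose stated output is the dual outcome set. Csirmaz (2021, Theorems 6 and 8) analyses abstract outer and inner approximation schemes, treating unbounded polyhedra by means of ideal points. All three obtain termination from the faces of a polyhedron in outcome space. Nemesch *et al.* (2026) study a parametric version whose oracle returns solutions from a fixed finite set.

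We prove the whole result, for the original algorithm with arbitrary real data and arbitrary optimal solutions of the subproblems, by two arguments.

* *Correctness.* The outcomes found so far span a subset of the extended primal outcome set. By Farkas' lemma, the vertices of the current dual approximation are precisely an irredundant list of inequalities for this subset. The stopping test says that these inequalities hold for all outcomes, so the subset is the whole set.
* *Finiteness.* By complementary slackness, no two solutions found by the algorithm have the same active constraints.

The simplification lies in what is no longer required. We use no duality theorem for vector problems, no recession cones or ideal points, and no facets or dimensions. We do not even need to know that the outcome sets are polyhedra, since this follows from the proof.

The ingredients have precedents. Reading an outer approximation of the dual set as an inner approximation of the primal set goes back at least to Shao and Ehrgott (2008). The equality in our Proposition 3.2 is a finite form of Proposition 4.4 of Hamel *et al.* (2014). The closest termination argument is that of Csirmaz (2021, Theorem 8), where a face in outcome space plays the part of our active set. Counting the supports of nonnegative slack vectors is familiar from extended formulations (Yannakakis, 1991; Fiorini *et al.*, 2013; Goemans, 2015).

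Section 2 lists the facts that we take for granted. Section 3 draws two consequences from Farkas' lemma, and Section 4 completes the proof. Sections 5 and 6 contain by-products on the primal algorithm and on weight sets.

## 2 Preliminaries

We write $e^i$ for the unit vectors of $\mathbb{R}^p$ and $e$ for their sum. Inequalities between vectors hold componentwise, $\mathbb{R}^p_{\geqq}$ is the nonnegative orthant, and $\mathcal{K}:=\{te^p:t\geqq0\}$.

A point $y$ of a set $\mathcal{A}\subseteq\mathbb{R}^p$ is *nondominated* if no other $z\in\mathcal{A}$ satisfies $z\leqq y$, and *weakly nondominated* if no $z\in\mathcal{A}$ is smaller in every component. It is *$\mathcal{K}$-maximal* if $y+te^p\notin\mathcal{A}$ for all $t>0$. The $\mathcal{K}$-maximal points form the set $\max_{\mathcal{K}}\mathcal{A}$. The extreme points of a convex set are called *vertices* and form the set $\operatorname{vert}\mathcal{A}$. A system of inequalities is *nondegenerate* if deleting any one of them enlarges the solution set.

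Let $f,f_1,\dots,f_l$ be affine functions, and suppose that $\mathcal{Z}=\{z:f_1(z)\geqq0,\dots,f_l(z)\geqq0\}$ is nonempty. A constraint is *active* at $z$ if it holds with equality there. We use three facts.

**(F1)** (Farkas' lemma) The function $f$ is nonnegative on $\mathcal{Z}$ if and only if $f=\mu_0+\sum_i\mu_if_i$ for some $\mu_0,\dots,\mu_l\geqq0$.

**(F2)** If $f$ is bounded from below on $\mathcal{Z}$, it attains its minimum there. If in addition $\mathcal{Z}$ contains no line, the minimum is attained at a vertex.

**(F3)** A vertex $z$ of $\mathcal{Z}$ is the only point at which all constraints active at $z$ are active. In particular, there are finitely many vertices.

For (F1) see Schrijver (1986, Corollary 7.1h). For (F2) and (F3) see Bertsimas and Tsitsiklis (1997, Chapter 2).

## 3 Duality

Given $A\in\mathbb{R}^{m\times n}$, $b\in\mathbb{R}^m$ and $P\in\mathbb{R}^{p\times n}$, the primal problem is to minimize $Px$ over $\mathcal{X}:=\{x:Ax\geqq b\}$. The dual problem is to find the $\mathcal{K}$-maximal values of

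$$D(u,\lambda):=(\lambda_1,\dots,\lambda_{p-1},b^Tu)^T\quad\text{on}\quad\mathcal{U}:=\{(u,\lambda)\geqq0:A^Tu=P^T\lambda,\ e^T\lambda=1\}.$$

The extended outcome sets are $\mathcal{P}:=P(\mathcal{X})+\mathbb{R}^p_{\geqq}$ and $\mathcal{D}:=D(\mathcal{U})-\mathcal{K}$. Like Ehrgott *et al.* (2007), **we assume throughout that $\mathcal{X}\neq\emptyset$ and that some $\hat y\in\mathbb{R}^p$ satisfies $\hat y\leqq Px$ for all $x\in\mathcal{X}$.**

For $y,v\in\mathbb{R}^p$ put

$$\lambda(v):=\Big(v_1,\dots,v_{p-1},1-\sum_{i<p}v_i\Big)^T,\qquad\varphi(y,v):=\lambda(v)^Ty-v_p,$$

and let $\Delta:=\{v:\lambda(v)\geqq0\}$. The function $\varphi$ is affine in each argument. Whenever $\sum_j\mu_j=1$ and $r\in\mathbb{R}^p$,

$$\varphi\Big(\sum_j\mu_jy^j+r,\ v\Big)=\sum_j\mu_j\varphi(y^j,v)+r^T\lambda(v).\tag{1}$$

For $v\in\Delta$ the objective of the weighted sum problem

$$(\mathrm{P}_1(v))\qquad\min_{x\in\mathcal{X}}\lambda(v)^TPx$$

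is at least $\min_i\hat y_i$, so an optimal solution exists by (F2). We may therefore define

$$g(v):=\min_{x\in\mathcal{X}}\varphi(Px,v)=\min_{y\in\mathcal{P}}\varphi(y,v)\qquad(v\in\Delta).$$

As a minimum of affine functions, $g$ is concave. Our first proposition is scalar duality in the form that we need.

**Proposition 3.1** *We have $\mathcal{D}=\{v\in\Delta:g(v)\geqq0\}$ and $\max_{\mathcal{K}}\mathcal{D}=\{v\in\Delta:g(v)=0\}$. For each $v\in\max_{\mathcal{K}}\mathcal{D}$ there is some $u\geqq0$ with*

$$\varphi(Px,v)=u^T(Ax-b)\quad\text{for all }x\in\mathbb{R}^n.\tag{2}$$

**Proof.** By definition, $v\in\mathcal{D}$ means that $v\in\Delta$ and that $A^Tu=P^T\lambda(v)$ and $b^Tu=v_p+\mu_0$ for some $u\geqq0$, $\mu_0\geqq0$. These two equations say that $\varphi(Px,v)=\mu_0+u^T(Ax-b)$ for all $x$. By (F1), such $u$ and $\mu_0$ exist if and only if $g(v)\geqq0$. Since $g(v+te^p)=g(v)-t$, the $\mathcal{K}$-maximal points are the zeros of $g$. For these, $0=g(v)\geqq\mu_0$ gives (2). $\square$

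The second proposition concerns an arbitrary finite set $\mathcal{Y}=\{y^1,\dots,y^l\}\subseteq\mathbb{R}^p$, $l\geqq1$, and the polyhedron

$$\mathcal{S}(\mathcal{Y}):=\{v\in\mathbb{R}^p:\lambda(v)\geqq0,\ \varphi(y^j,v)\geqq0\text{ for }j=1,\dots,l\}.$$

**Proposition 3.2** *The set $\mathcal{V}:=\operatorname{vert}\mathcal{S}(\mathcal{Y})$ is finite and nonempty, its elements are $\mathcal{K}$-maximal in $\mathcal{S}(\mathcal{Y})$, and*

$$\operatorname{conv}\mathcal{Y}+\mathbb{R}^p_{\geqq}=\{y:\varphi(y,v)\geqq0\text{ for all }v\in\mathcal{V}\}.\tag{3}$$

*The system on the right is nondegenerate.*

**Proof.** The polyhedron $\mathcal{S}:=\mathcal{S}(\mathcal{Y})$ contains $-te^p$ for large $t$. It contains no line, because on $\mathcal{S}$ the coordinates $v_1,\dots,v_{p-1}$ are bounded and $v_p$ is bounded from above. For any $y$ and all $v\in\mathcal{S}$,

$$\varphi(y,v)=\varphi(y^1,v)+(y-y^1)^T\lambda(v)\geqq\min_i\,(y_i-y^1_i).$$

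By (F2), $\varphi(y,\cdot)$ attains its minimum over $\mathcal{S}$ in $\mathcal{V}$. Thus $\mathcal{V}$ is nonempty, and it is finite by (F3).

The inclusion $\subseteq$ in (3) follows from (1). Conversely, let $\varphi(y,\cdot)$ be nonnegative on $\mathcal{V}$, and hence on $\mathcal{S}$. By (F1),

$$\varphi(y,\cdot)=\sum_j\mu_j\varphi(y^j,\cdot)+r^T\lambda(\cdot)\qquad\text{with }\mu\geqq0,\ r\geqq0,$$

where the constant $\mu_0=\mu_0e^T\lambda(\cdot)$ has been absorbed in the last term. The coefficient of $v_p$ shows that $\sum_j\mu_j=1$. Since $\lambda(\cdot)$ takes each of the values $e^1,\dots,e^p$, comparison with (1) gives $y=\sum_j\mu_jy^j+r$. This proves (3).

Now fix $v\in\mathcal{V}$, and let $J:=\{j:\varphi(y^j,v)=0\}$ and $I:=\{i:\lambda_i(v)=0\}$. As $\lambda(v)$ does not depend on $v_p$, (F3) forces $J\neq\emptyset$. Any $j\in J$ gives $\varphi(y^j,v+te^p)=-t$, so $v$ is $\mathcal{K}$-maximal. Put

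$$z:=\frac1{|J|}\sum_{j\in J}y^j+\sum_{i\in I}e^i.$$

By (1), $\varphi(z,\cdot)$ is a combination, with positive coefficients, of all the constraints active at $v$. It therefore vanishes at $v$ and, by (F3), is positive at every other vertex. Since $\varphi(z-\varepsilon e,\cdot)=\varphi(z,\cdot)-\varepsilon$, for small $\varepsilon>0$ the point $z-\varepsilon e$ violates the inequality of $v$ in (3) and no other. $\square$

## 4 The Dual Variant of Benson's Algorithm

The method keeps a list of outcomes $Px^0,Px^1,\dots$, each of which contributes one cut to an approximation of $\mathcal{D}$. We restate Algorithm 2 of Ehrgott *et al.* (2007) with its original labels. All computations are exact, and all choices are arbitrary.

**Algorithm**

*Initialization.*

(i1) Fix a point $\hat d\in\operatorname{int}\mathcal{D}$.

(i2) Let $x^0$ solve $(\mathrm{P}_1(\hat d))$.

(i3) Put $\mathcal{S}^0:=\mathcal{S}(\{Px^0\})$ and $k:=1$.

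*Iteration steps.*

(k1) Stop if all vertices of $\mathcal{S}^{k-1}$ lie in $\mathcal{D}$. If not, let $s^k$ be a vertex outside $\mathcal{D}$.

(k2) Find $\alpha^k\in(0,1)$ for which $v^k:=\alpha^ks^k+(1-\alpha^k)\hat d$ is $\mathcal{K}$-maximal in $\mathcal{D}$.

(k3) Let $x^k$ solve $(\mathrm{P}_1(v^k))$.

(k4) Put $\mathcal{S}^k:=\mathcal{S}(\{Px^0,\dots,Px^k\})$.

(k5) Increase $k$ by one and return to (k1).

*Results.* At termination, write $\mathcal{Y}:=\{Px^0,\dots,Px^{k-1}\}$ and $\mathcal{V}:=\operatorname{vert}\mathcal{S}^{k-1}$.

(r1) $\mathcal{V}$ is the set of $\mathcal{K}$-maximal vertices of $\mathcal{D}$.

(r2) The inequalities $\varphi(y,v)\geqq0$, $v\in\mathcal{V}$, are a nondegenerate representation of $\mathcal{P}$.

(r3) Every vertex of $\mathcal{P}$ is nondominated and belongs to $\mathcal{Y}$.

(r4) The inequalities $\lambda(v)\geqq0$ and $\varphi(y,v)\geqq0$, $y\in\mathcal{Y}$, represent $\mathcal{D}$. That is, $\mathcal{D}=\mathcal{S}^{k-1}$.

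**Details of the Algorithm.** We check that each step can be carried out, using Proposition 3.1.

(i1) The set $\mathcal{D}$ contains the nonempty open set of all $v$ with $\lambda(v)>0$ and $v_p<\min_i\hat y_i$.

(i2), (k3) Optimal solutions exist because $\hat d,v^k\in\Delta$.

(k1) A vertex $s$ of $\mathcal{S}^{k-1}$ lies in $\Delta$, so solving $(\mathrm{P}_1(s))$ decides whether $g(s)\geqq0$, that is, whether $s\in\mathcal{D}$.

(k2) The set $\mathcal{D}$ is an intersection of closed halfspaces. Let $v^k$ be its last point on the segment from $\hat d$ to $s^k$. Then $0<\alpha^k<1$. If $g(v^k)$ were positive, concavity would give
$$g\big((1-t)v^k+ts^k\big)\geqq(1-t)g(v^k)+tg(s^k)>0$$
for small $t>0$, contrary to the choice of $v^k$. Hence $v^k$ is $\mathcal{K}$-maximal. In particular $v^k\in D(\mathcal{U})$, so $\alpha^k$ is the optimal value of the linear programme $\max\{\alpha:\alpha s^k+(1-\alpha)\hat d\in D(\mathcal{U})\}$.

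**Theorem 4.1** *Under the assumptions of Section 3, if the algorithm stops, then $\mathcal{P}=\operatorname{conv}\mathcal{Y}+\mathbb{R}^p_{\geqq}$ and (r1)–(r4) hold.*

**Proof.** We have $\mathcal{Y}\subseteq\mathcal{P}$ and, by the stopping test, $\mathcal{V}\subseteq\mathcal{D}$. Propositions 3.1 and 3.2 give

$$\operatorname{conv}\mathcal{Y}+\mathbb{R}^p_{\geqq}\ \subseteq\ \mathcal{P}\ \subseteq\ \{y:\varphi(y,v)\geqq0\text{ for all }v\in\mathcal{V}\}\ =\ \operatorname{conv}\mathcal{Y}+\mathbb{R}^p_{\geqq}.$$

So the three sets coincide. By (1) it follows that $g(v)=\min_{y\in\mathcal{Y}}\varphi(y,v)$ on $\Delta$, which is (r4). Now (r1) and (r2) are the remaining assertions of Proposition 3.2.

For (r3), suppose that a vertex $y$ of $\mathcal{P}$ equals $z+r$ with $z\in\mathcal{P}$ and $r\geqq0$. It is the midpoint of the points $z$ and $z+2r$ of $\mathcal{P}$, so $r=0$. Thus $y$ is nondominated and lies in $\operatorname{conv}\mathcal{Y}$. Being extreme, it lies in $\mathcal{Y}$. $\square$

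It remains to show that the algorithm does stop.

**Theorem 4.2** *Under the assumptions of Section 3, no two of the solutions $x^0,x^1,\dots$ have the same active constraints in $Ax\geqq b$. Hence the algorithm stops after at most $2^m-1$ executions of (k4).*

**Proof.** Let $j<k$. We have $\varphi(Px^j,s^k)\geqq0$ because $s^k\in\mathcal{S}^{k-1}$, and $\varphi(Px^j,\hat d)\geqq g(\hat d)>0$ because an interior point of $\mathcal{D}$ is not $\mathcal{K}$-maximal. Therefore

$$\varphi(Px^j,v^k)>0=g(v^k)=\varphi(Px^k,v^k).\tag{4}$$

By (2), this reads $u^T(Ax^j-b)>0=u^T(Ax^k-b)$ for some $u\geqq0$. All terms in both sums are nonnegative, so some constraint is active at $x^k$ but not at $x^j$. There are only $2^m$ sets of constraints. $\square$

Theorems 4.1 and 4.2 together are the result of Ehrgott *et al.* (2007).

**Remark 4.3** The number $2^m$ is a crude bound, but nothing is lost against the earlier argument. By (4), the faces $\{v\in\mathcal{D}:\varphi(Px^k,v)=0\}$ are distinct, so the number of faces of $\mathcal{D}$ also bounds the number of cuts.

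**Remark 4.4** Step (k2) enters only through (4). Following Hamel *et al.* (2014), one may replace it by $v^k:=s^k+g(s^k)e^p$. Then $g(v^k)=0$ and $\varphi(Px^j,v^k)\geqq-g(s^k)>0$ for $j<k$, so both theorems hold for this rule too.

## 5 Benson's Outer Approximation Algorithm

The same count proves that the primal method is finite (Benson, 1998; Ehrgott *et al.*, 2007, Theorem 4.6). This method fixes $\hat p\in\operatorname{int}\mathcal{P}$. In iteration $k$ it picks a vertex $s^k\notin\mathcal{P}$ of the current approximation of $\mathcal{P}$, and a weakly nondominated point $y^k$ of $\mathcal{P}$ strictly between $s^k$ and $\hat p$. It then takes a maximizer $(u^k,\lambda^k)$ of $b^Tu-\lambda^Ty^k$ over $\mathcal{U}$ and adds the cut $(\lambda^k)^Ty\geqq b^Tu^k$.

**Theorem 5.1** *Under the assumptions of Section 3, the vectors $(u^k,\lambda^k)$ have distinct supports. Hence the primal algorithm makes at most $2^{m+p}$ cuts.*

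**Proof.** For $(u,\lambda)\in\mathcal{U}$ and all $x,y$ we have

$$\lambda^Ty-b^Tu=u^T(Ax-b)+\lambda^T(y-Px).\tag{5}$$

So each cut is valid on $\mathcal{P}$, and strictly so at the interior point $\hat p$. Take $y=y^k$ and $x\in\mathcal{X}$ with $Px\leqq y^k$. For $j<k$, the $j$-th cut holds at $s^k$ and hence strictly at $y^k$. Thus (5) is positive for $(u^j,\lambda^j)$.

On the other hand, $(u^k,\lambda^k)$ solves the linear programming dual of $\min\{t:Ax'\geqq b,\ Px'-te\leqq y^k\}$. This problem has optimal value zero because $y^k$ is weakly nondominated. Thus (5) vanishes for $(u^k,\lambda^k)$. As $Ax-b$ and $y^k-Px$ are nonnegative, the two supports differ. $\square$

## 6 Weight Set Decomposition

Let $\Lambda:=\{w\in\mathbb{R}^p_{\geqq}:e^Tw=1\}$. For $y\in\mathcal{P}$, let $\Lambda(y)$ consist of the weights $w\in\Lambda$ for which $y$ minimizes $w^Ty'$ over $y'\in\mathcal{P}$. These sets are studied by Benson and Sun (2000) and, in greater generality, by Bachtler (2026). Proposition 6.1 of Ehrgott *et al.* (2007) relates them to the facets of $\mathcal{D}$. It too can be proved without geometric duality.

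**Proposition 6.1** *Under the assumptions of Section 3, let $y^1,\dots,y^q$ be the vertices of $\mathcal{P}$ and put $\mathcal{F}_i:=\{v\in\mathcal{D}:\varphi(y^i,v)=0\}$. Then the $\mathcal{F}_i$ are the facets of $\mathcal{D}$ contained in $\max_{\mathcal{K}}\mathcal{D}$, and $\lambda(\mathcal{F}_i)=\Lambda(y^i)$. The sets $\Lambda(y^i)$ cover $\Lambda$ and have disjoint relative interiors.*

**Proof.** By Section 4 there is an inclusion-minimal finite set $\mathcal{Y}$ with $\mathcal{P}=\operatorname{conv}\mathcal{Y}+\mathbb{R}^p_{\geqq}$. As in (r3), it contains all vertices of $\mathcal{P}$.

Let $y\in\mathcal{Y}$. Applying (3) to $\mathcal{Y}\setminus\{y\}$ gives $w\in\Lambda$ with $w^Ty<w^Ty'$ for all other $y'\in\mathcal{Y}$. (If there are no others, any $w$ will do.) These inequalities persist near $w$. Hence $\Lambda(y)$ has dimension $p-1$, and we may assume $w>0$. Then $y$ is the unique minimizer of $w$ over $\mathcal{P}$, and so it is a vertex.

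Thus $\mathcal{Y}=\{y^1,\dots,y^q\}$, and the $\Lambda(y^i)$ cover $\Lambda$. For $i\neq j$ the equation $w^Ty^i=w^Ty^j$ cannot hold on a nonempty relatively open subset of $\Lambda$, so the relative interiors are disjoint.

By Proposition 3.1, the affine map $\lambda(\cdot)$ takes $\max_{\mathcal{K}}\mathcal{D}$ bijectively onto $\Lambda$, and it takes the subset $\mathcal{F}_i$ onto $\Lambda(y^i)$. So the faces $\mathcal{F}_i$ have dimension $p-1$ and cover $\max_{\mathcal{K}}\mathcal{D}$. Any facet within $\max_{\mathcal{K}}\mathcal{D}$ has a relative interior point in some $\mathcal{F}_i$, and therefore equals it. $\square$
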